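\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathcal R}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\rk}{rank}

\title{The Deterministic--Randomized Gap in ERM-Oracle Complexity\\ beyond Extremal Selection Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li (2026), answering a question of Attias, Hanneke and Ramaswami, showed that learning thresholds on an unknown order of $T$ instances with $O(\log T)$ mistakes costs a deterministic learner $T-O(\log T)$ calls to a consistency-type ERM oracle, provided the oracle returns an extremal consistent prefix. A randomized learner needs only $O(\log T)$ expected calls. We strengthen this separation in three ways. First, it holds for \emph{almost every} selection rule, with a sharp leading constant: for all but a doubly exponentially small fraction of rules, $m\ge\log_2(T+1)$ mistakes cost $T-m+o(T)$ calls. The matching learner works with every legal oracle. It lowers the known upper bound from $2T$ to $T+o(T)$ and determines the open middle regime of the mistake--query tradeoff up to $o(T)$. Second, for \emph{every} symmetric and stable rule we characterize the deterministic total cost up to a constant factor, as the height of a binary search tree. Li's exact lower bounds for the minimal-prefix and maximal-prefix rules are special cases. Third, for thresholds on an unknown tree order the gap survives an oracle that optimizes \emph{any} objective the learner chooses: $\Theta(T/\log T)$ deterministic calls against $O(\log T)$ randomized ones. Total orders cannot give this last separation, because there $O(\log^2T)$ deterministic calls to an error-minimizing oracle suffice.
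\end{abstract}

\section{Introduction}

An online learner that reaches its concept class through an oracle pays for its mistakes $M$ and for its oracle calls $Q$. Attias, Hanneke and Ramaswami \cite{AHR25} (henceforth AHR25) asked whether random bits provably lower this price. Their example is transductive learning of thresholds on an unknown total order of $T$ instances. The oracle returns a concept consistent with a submitted sample, or reports that there is none. For $O(\log T)$ mistakes, their deterministic learner uses at most $2(T-1)$ calls and their randomized learner uses $O(\log T)$ expected calls.

Li \cite{Li26} proved that the gap is real. If the oracle returns the smallest consistent prefix, or the largest, then every deterministic learner has
\begin{equation}\label{eq:li}
M+Q\ge T-\varepsilon
\end{equation}
on some instance, where $\varepsilon\in\{0,1\}$ depends on a convention. Li also gave a selection rule, the feasible median, under which deterministic learners have logarithmic cost. The separation might therefore be a peculiarity of a few rules, or of an oracle too weak to minimize error. We show that it is neither.

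\paragraph{A sharp separation for almost every rule.}
Draw a rule uniformly from the set of all legal rules and publish it. With overwhelming probability, \eqref{eq:li} holds up to an additive $O(T/\log T)$ for all deterministic learners at once, including those designed for that rule. Conversely, one deterministic learner attains the optimal mistake bound with $T+o(T)$ calls under every oracle. To first order, typical rules and worst rules have the same tradeoff curve.

\paragraph{A characterization for stable rules.}
Call a rule symmetric if it ignores the names of the instances. Call it stable if its answer is unchanged by further examples that the answer already fits. Such rules correspond to binary search trees, and the deterministic cost can be read off the tree. The two extremal rules correspond to monotone paths.

\paragraph{A separation when the learner selects.}
Finally we let the learner submit any ranking of the label vectors and receive the best concept. This includes weighted ERM with any regularizer and any tie-breaking the learner specifies. For thresholds on an unknown tree order, the exponential gap persists.

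\paragraph{Contributions.}
\begin{enumerate}[leftmargin=2em]
\item \textbf{Almost every rule (Theorem~\ref{thm:generic}).} The bound $M+Q\ge T-2T/\ln T$ fails for at most an $\exp(-2^{T-2})$ fraction of rules, for large $T$.
\item \textbf{A matching learner (Theorem~\ref{thm:upper}).} Under any oracle, $T-m+o(T)$ calls suffice for $m+\log_2(T+1)$ mistakes. This settles Li's second open problem to first order.
\item \textbf{All symmetric stable rules (Theorem~\ref{thm:stable}).} We give two-sided bounds on the total cost and on the tradeoff. This settles Li's first open problem for these rules.
\item \textbf{Optimization oracles (Theorem~\ref{thm:opt}).} On tree orders, a deterministic guarantee of $m$ mistakes and $q$ calls requires $(m+1)(q+1)>T$, and this is nearly attained. Randomized learners have logarithmic cost.
\end{enumerate}

\paragraph{Techniques.}
The lower bounds for total orders start from Li's adversary, which pins points to the ends of a freely permutable block. We add a counting argument for random rules and a guarded endpoint for stable rules. The learner of Theorem~\ref{thm:upper} stores negative answers in a forest and recycles what survives each cut. This is inspired by the mass production of partial orders in median finding \cite{SPP76}. The deterministic learner of Theorem~\ref{thm:opt} uses a discrete trimming argument in the spirit of Riesz's rising sun lemma.

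\paragraph{Organization.}
Sections~\ref{sec:model} and~\ref{sec:results} give the definitions and statements. Sections~\ref{sec:generic}--\ref{sec:opt} explain the arguments, and Section~\ref{sec:open} records what remains open. The appendices contain the full proofs.

\subsection{Related work}

\emph{Mistake bounds and the transductive protocol.} Mistake bounds go back to Littlestone \cite{Lit88}, and the transductive protocol to Ben-David, Kushilevitz and Mansour \cite{BKM97}. Our randomized learner builds on Maass's idea of guessing a random consistent concept against an oblivious environment \cite{Maa91}. Tree orders are the canonical source of classes of VC dimension one \cite{BD15}.

\emph{Thresholds on an unknown order.} The closest work is \cite{Li26}. Besides \eqref{eq:li}, it proves linear lower bounds for sample-dependent mixtures of the extremal rules, for a global-median rule, and for oracles chosen after the learner. Against the last kind it finds the minimax number of mistakes for $Q\le\lfloor T/2\rfloor$ and for $Q\ge2(T-1)$. In between, its stated upper bound is $\lceil T/2\rceil$, while its lower bound falls to about $\log_2T$.

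\emph{Oracle-efficient online learning.} General learners using ERM or consistency oracles appear in \cite{AAD23,KS24}. AHR25 (Thm.~4.4) give a deterministic lower bound for the consistency oracle, and \cite{AHR26} gives regret--query tradeoffs in the agnostic setting. Wu \cite{Wu26} recently showed that, on general finite classes, polynomially many weighted ERM calls cannot recover the halving bound. Wu's lower bound applies to randomized learners as well, so it does not separate the two kinds of learner.

\section{Model and conventions}\label{sec:model}

Distinct instances $x_1,\dots,x_T$ are announced, and each label is revealed after the learner predicts it. The class consists of the concepts $c_z=\{x:x\preceq z\}$, $z\in X$, for an unknown order $\preceq$ on the domain $X$. The order and the target are fixed before the learner draws any random bits. The order is total except in Theorem~\ref{thm:opt}.

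\paragraph{Conventions.}
We follow \cite{Li26}. Under convention E ($\varepsilon=0$), $X$ consists of the instances and a least point $s$. Under convention N ($\varepsilon=1$), it consists of the instances alone. Put $n=T-\varepsilon$ and $d=\lfloor\log_2(n+1)\rfloor$. Instances have ranks $1,\dots,T$, and $s$ has rank $0$. The \emph{cutoff} of $c_z$ is $\rk z\in[\varepsilon,T]$; intervals of cutoffs are intervals of integers. The cutoffs consistent with a sample $S\subseteq X\times\{0,1\}$ form the \emph{feasible interval} $[\ell,u]$, where
\[
\ell=\max\bigl(\{\varepsilon\}\cup\{\rk x:(x,1)\in S\}\bigr),\qquad
u=\min\bigl(\{T\}\cup\{\rk x-1:(x,0)\in S\}\bigr).
\]

\paragraph{Consistency oracles.}
A \emph{legal oracle} returns $\bot$ if $\ell>u$, and otherwise the full label vector of a consistent concept. A \emph{rule} $\R(S,\preceq)$ is a function specifying a legal answer for every sample and order. It is known to the learner. Let $D_\R$ be the least worst-case value of $M+Q$ over deterministic learners. Let $Q_\R(m)$ be the least worst-case value of $Q$ over deterministic learners that never make more than $m$ mistakes ($\infty$ if there are none).

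A rule is \emph{symmetric} if the returned cutoff is unchanged when the instances are renamed in both $S$ and $\preceq$. It is \emph{stable} if $\R(S',\preceq)=\R(S,\preceq)$ whenever $S\subseteq S'$ and $\R(S,\preceq)$ is a concept consistent with $S'$.

The \emph{$\delta$-perturbation} of a rule treats each pair $(S,\preceq)$ with $\ell\le u$ independently: with probability $\delta$, the answer is replaced by a uniformly random consistent concept. For $\delta=1$ this gives a uniformly random rule.

\paragraph{Optimization oracles.}
A \emph{tree order} is the ancestor relation of a tree on $\{s,x_1,\dots,x_T\}$ rooted at $s$. Its concepts are the $T+1$ paths from the root. A \emph{weighted ERM oracle} takes real weights $w$ on the instances and returns some concept $c$ maximizing $\sum_{x\in c\setminus\{s\}}w(x)$. For integer weights this is error minimization on a sample with repetitions. For weights in $\{-1,0,1\}$ no repetitions are needed. A \emph{ranking oracle} takes a linear ordering of $\{0,1\}^X$ and returns the first concept in it. One ranking call implements a weighted ERM call.

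\paragraph{Known facts.}
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item Under every legal oracle, a randomized learner achieves $O(\log T)$ expected mistakes and calls (AHR25, Thm.~4.5).
\item Any $p\ge1$ instances can be sorted with $2(p-1)$ calls to a legal oracle (the method of AHR25). Take two points of an unsorted part and query both ways of giving them opposite labels. One call succeeds and splits the part.
\item If the target is among $N$ consecutive cutoffs, predicting with the median remaining cutoff makes at most $\lfloor\log_2N\rfloor$ mistakes. The resulting bound $d$ is optimal for deterministic learners \cite[Lemma~D.10]{Li26}.
\end{enumerate}

\section{Main results}\label{sec:results}

\begin{theorem}[Lower bound for almost every rule]\label{thm:generic}
Let $T$ exceed an absolute constant, let $\delta\in(0,1]$, and let $\R$ be the $\delta$-perturbation of any rule. With probability at least $1-\exp(-2^{T-2})$,
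\[
D_\R\ \ge\ \kappa:=\left\lfloor\frac{\ln(n!/2^n)}{\ln((n+1)/\delta)}\right\rfloor .
\]
In particular, $D_\R\ge T-2T/\ln T$ for all but an $\exp(-2^{T-2})$ fraction of rules.
\end{theorem}

We have $\kappa=(1-o(1))T$ whenever $\delta=T^{-o(1)}$. So redrawing a vanishing fraction of the answers makes any rule hard, the feasible median included.

\begin{theorem}[Matching upper bound]\label{thm:upper}
For $T\ge2$ and every integer $0\le m\le T$, there is a deterministic learner with
\[
M\le m+d,\qquad Q\le T-m+O\bigl(T/(\log T)^{1/9}\bigr)
\]
against every legal oracle, even one that depends on the history. The implied constant is absolute.
\end{theorem}

\begin{corollary}\label{cor:sharp}
For large $T$ and all but an $\exp(-2^{T-2})$ fraction of rules,
\[
Q_\R(m)=T-m+o(T)\qquad\text{uniformly for }d\le m\le T.
\]
Against worst-case legal oracles, the deterministic minimax number of mistakes with $q$ calls is $\max\{T-q,0\}+o(T)$, uniformly in $q$.
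\end{corollary}

The lower bounds in the corollary come from Theorem~\ref{thm:generic}, and the upper bounds from Theorem~\ref{thm:upper} and $d=o(T)$. By (F1), the randomized cost is $O(\log T)$ under each of these rules.

For the next theorem, take a binary search tree on the cutoffs $[\varepsilon,T]$. Every nonempty interval $I$ has a unique shallowest node $\tp I$, and all of $I$ lies in the subtree of that node. Let $h$ be the height of the tree, counted in edges. Let $\sigma(m)$ be the largest size of a subtree whose root has more than $m$ smaller ancestors or more than $m$ larger ancestors. Put $\sigma(m)=0$ if there is no such subtree.

\begin{theorem}[Symmetric stable rules]\label{thm:stable}
The symmetric stable rules are exactly the rules that return the cutoff $\tp[\ell,u]$ in a binary search tree on $[\varepsilon,T]$, and the rule determines the tree. For each such rule and each integer $m\ge0$:
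\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $h\le D_\R\le2h+1$.
\item $Q_\R(m)\ge\sigma(m)$ and $Q_\R(2m+1+d)\le4\sigma(m)+6m+3$.
\end{enumerate}
Moreover, if $m=o(\sqrt T)$, then $Q_\R(m)\ge(1-o(1))T$ for a $1-o(1)$ fraction of these rules.
\end{theorem}

For the minimal-prefix and maximal-prefix rules, $h=T-\varepsilon$ and $\sigma(m)=\max\{T-\varepsilon-m,0\}$. This recovers \eqref{eq:li} with its exact constant. For the global-median rule, $h=T-\lfloor(\varepsilon+T)/2\rfloor$, which is again Li's bound.

\begin{theorem}[Optimization oracles]\label{thm:opt}
Consider thresholds on an unknown tree order, with $T\ge2$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If a deterministic learner with a ranking oracle guarantees $M\le m$ and $Q\le q$ for integers $m,q\ge0$, then $(m+1)(q+1)>T$.
\item With any weighted ERM oracle, a randomized learner has $\E[M]\le\lceil\log_2T\rceil+1$ and $\E[Q]\le4\lceil\log_2T\rceil+5$. It uses integer weights of magnitude at most $T+1$.
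\item With any weighted ERM oracle and for every integer $r\ge1$, a deterministic learner has $M\le r-1+\log_{4/3}(T+1)$ and $Q\le T/r+O(\log^2T)$. It uses weights in $\{-1,0,1\}$. If the order is total and $r=1$, then $Q=O(\log^2T)$.
\end{enumerate}
\end{theorem}

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
Order & Oracle & Deterministic & Randomized (expected)\\
\midrule
Total & Consistency, almost every rule & $(1+o(1))T$ & $O(\log T)$\\
Total & Consistency, worst case & $(1+o(1))T$ & $O(\log T)$\\
Total & Weighted ERM & $O(\log^2T)$ & $O(\log T)$\\
Tree & Ranking, or worst-case weighted ERM & $\Theta(T/\log T)$ & $O(\log T)$\\
\bottomrule
\end{tabular}
\caption{Calls needed for $C\log_2T$ mistakes, with $C$ a large constant. The first two randomized entries are (F1). The other entries follow from the theorems above.}
\end{table}

\section{The separation for almost every rule}\label{sec:generic}

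\paragraph{Windows and replay.}
We restate Li's adversary in terms of ranks. A \emph{state} consists of a \emph{window} $[a,b]\subseteq[\varepsilon,T]$, a set of $b-a$ \emph{free} instances that have not arrived, and an assignment of the ranks outside $(a,b]$ to the other instances. The \emph{retained orders} are the $(b-a)!$ completions of this assignment. The initial window is $[\varepsilon,T]$; under N we give $x_1$ rank $1$. A cutoff outside $(a,b)$ describes the same label vector in every retained order.

A \emph{left pin} gives a free point rank $a+1$ and increases $a$ by one. A \emph{right pin} gives it rank $b$ and decreases $b$ by one. An arriving point of rank at most $a$ gets label $1$, and one of rank above $b$ gets label $0$. An arriving free point gets the label opposite to the prediction, and is pinned left for label $1$ and right for label $0$. We call this a \emph{forced mistake}.

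The interaction cannot end while a free point remains. At any time, every retained order with target cutoff $a$ agrees with all labels so far. If the rule also gives the recorded answers on that order, then a deterministic learner repeats the same transcript on this fixed instance. We call this step \emph{replay}.

\paragraph{Paying with orders.}
Li makes the rule's answer the same on all retained orders. A random rule does not allow this, but replay needs only one order. Each call can be handled either by a pin or by prescribing one value of the rule. Either way, the expected number of usable orders shrinks by a factor of at most about $T$. A supply of $n!$ orders therefore lasts for $(1-o(1))T$ steps.

\paragraph{Removing the factor two.}
Sorting may spend one failed and one successful call to remove a single point. We instead test a point $e$ against a set $B$ of $k$ points. A failure shows that $e$ lies above some member of $B$, and we record $B$ as the children of $e$. A later cut destroys at most one record per removed point. Once the trees are tall, we force a cut that is cheap per point on whichever side it falls (Appendix~\ref{app:upper}).

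\section{Stable rules}\label{sec:stable}

Call a window \emph{guarded} if its top is one of its endpoints. Stability keeps the oracle from returning an interior cutoff while the guard is feasible. A sample that uses a free point to exclude the guard can be answered after one pin at the opposite end. Each pin lowers the height of the tree on the window by at most one, which gives $D_\R\ge h$.

The upper bound comes from refitting after each mistake, as in identification by enumeration \cite{Gol67}. Under a symmetric stable rule, then, no deterministic strategy improves on the worst-case total cost of refitting by more than a constant factor (Appendix~\ref{app:stable}).

\section{The separation for optimization oracles}\label{sec:opt}

On a total order, an error-minimizing oracle shows where a subset is overrepresented near the ends. By trimming those places and halving the subset, a deterministic learner finds a balanced cut in $O(\log T)$ calls.

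On a tree, the adversary can give the learner the best short path it could ask for and then make that path a dead branch. To reserve $m+1$ forced mistakes it suffices to allow paths of $m+1$ new points. Each call then uses up at most $m+1$ points (Appendix~\ref{app:opt}).

\section{Discussion and open problems}\label{sec:open}

The exponential gap is the typical behaviour of consistency oracles for thresholds, and on tree orders it remains when the learner controls selection. The following questions are not settled here.
\begin{itemize}
\item \textbf{Unstable or asymmetric rules.} Theorem~\ref{thm:generic} covers almost all of them but does not classify them. The feasible median and general sample-dependent mixtures of the extremal rules, both treated in \cite{Li26}, lie outside Theorem~\ref{thm:stable}.
\item \textbf{The second-order term.} The error in Theorem~\ref{thm:upper} decays slowly. Do $T+T^{1-\Omega(1)}$ calls suffice for $d$ mistakes?
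\item \textbf{Error minimization on total orders.} Can $O(\log^2T)$ be lowered to $O(\log T)$ deterministically?
\end{itemize}

\appendix

\section{Proof of Theorem~\ref{thm:generic}}\label{app:generic}

Note that $0\le\kappa\le n$ for large $T$. A \emph{demand} consists of a state reached by $p$ pins and a list $(S_1,j_1),\dots,(S_t,j_t)$ such that $p+t\le\kappa$, the samples $S_i$ are distinct, and each cutoff $j_i$ is feasible for $S_i$ in every retained order. A rule \emph{meets} the demand if, on some retained order, it returns $j_i$ on $S_i$ for all $i$.

\begin{lemma}\label{lem:demand}
With probability at least $1-\exp(-2^{T-2})$, the rule $\R$ meets every demand.
\end{lemma}

\begin{proof}
Fix a demand and put $\rho=\delta/(n+1)$. On each retained order, $\R$ gives the $t$ prescribed answers with probability at least $\rho^t$. These events are independent for different orders. There are $(n-p)!\ge n!\rho^p$ retained orders, so the demand is missed with probability at most
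\[
\exp(-n!\rho^{p+t})\le\exp(-n!\rho^\kappa)\le\exp(-2^n).
\]
There are at most $(T+1)^{T+2}$ states and at most $(4^{T+1}(T+1)+1)^T$ lists. Hence there are $e^{O(T^2)}$ demands. Since $n\ge T-1$, a union bound finishes the proof.
\end{proof}

Fix a rule that meets every demand, and then any deterministic learner. Choose labels as in Section~\ref{sec:generic}. Answer a repeated sample as before, and answer a sample that gives some point both labels by $\bot$. For any other sample $S$, use the first case that applies.
\begin{enumerate}[leftmargin=2em]
\item \emph{$S$ has a free positive point and a free negative point.} Pin the negative one left and answer $\bot$. It now precedes the positive one in every retained order, so every rule gives this answer.
\item \emph{$S$ has no free negative point.} Then $u$ is the same in all retained orders, and $u<a$ or $u\ge b$. Free ranks lie in $(a,b]$, so the truth of $\ell\le u$ is also the same in all retained orders. If it is false, answer $\bot$. Otherwise answer with the vector of cutoff $u$ and add $(S,u)$ to the list.
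\item \emph{$S$ has no free positive point.} Then $\ell$ is fixed, and $\ell\le a$ or $\ell>b$. Again feasibility does not depend on the retained order. If $S$ is infeasible, answer $\bot$. Otherwise answer with cutoff $\ell$ and add $(S,\ell)$ to the list.
\end{enumerate}
Each call produces at most one pin or one list entry, and never both. Each forced mistake produces one pin. Stop when calls and forced mistakes total $\kappa$. This moment is reached, because all $n\ge\kappa$ free points must be pinned before the interaction can end.

The final state and list form a demand. On an order witnessing that $\R$ meets it, all recorded answers are those of $\R$. Replay gives $M+Q\ge\kappa$.

For $\delta=1$, use $\ln n!\ge n\ln n-n\ge n\ln(n+1)-n-1$ to get
\[
\kappa\ge n-1-\frac{(1+\ln2)n+1}{\ln(n+1)}\ge T-\frac{2T}{\ln T}
\]
for large $T$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

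By (F2) and (F3) we may assume that $T$ is large. Put
\[
k=\lfloor(\log_2T)^{1/4}\rfloor,\qquad L=k^3,\qquad \Delta=T/\sqrt k .
\]
Then $k\ge2$ and $k^{L+1}=T^{o(1)}$.

\begin{lemma}[Coarse sorting]\label{lem:coarse}
Any set $V$ of instances can be partitioned deterministically into blocks $V_1\prec V_2\prec\cdots$ of size at most $\Delta$, using $|V|+O(T/\sqrt k)$ calls to any legal oracle.
\end{lemma}

We prove the lemma in three parts and then deduce the theorem.

\subsection*{1. The procedure}

Write $\langle e,B\rangle$ for the call that labels $e$ positive and all of $B$ negative, where $e\notin B$. It returns $\bot$ exactly when $\min B\prec e$. Otherwise it \emph{succeeds}. A success splits a block containing $e$ and $B$ into a \emph{lower part} containing $e$ and an \emph{upper part} containing $B$.

\paragraph{Runs.}
Begin with the single block $V$. While some block $F$ has more than $\Delta$ points, perform a \emph{run} on it. If a success splits $F$ into two parts of size at least $\Delta$, the run ends. After any other success, a part of size less than $\Delta$ is \emph{retired} and $F$ is replaced by the other part; the run ends if now $|F|\le\Delta$. Retired parts are final blocks, so no point is retired twice.

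Splits of the first kind occur at positions at least $\Delta$ from each other and from the ends of $V$. There are at most $\sqrt k$ of them, and hence at most $2\sqrt k+1$ runs.

\paragraph{The forest.}
During a run, each point of $F$ has a \emph{level} in $[0,L]$. A \emph{link} consists of a \emph{head} $e\in F$ and a nonempty set $B(e)\subseteq F$ of at most $k$ \emph{children}, with $\min B(e)\prec e$. Children have level one less than their head. Each point heads at most one link and is a child in at most one. A \emph{root} is a point that is not a child. Roots of level $0$ are \emph{idle}, and all other points are \emph{busy}. Each run starts with no links and all levels equal to $0$.

When a part $D$ is retired, levels are unchanged and the links are updated as follows.
\begin{itemize}
\item If $D$ is a lower part, delete every link with a child in $D$. This includes every link whose head is in $D$, since the least child precedes the head.
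\item If $D$ is an upper part, delete every link whose head is in $D$, and remove $D$ from the other child sets. A surviving head keeps its least child, so its link remains valid.
\end{itemize}
In both cases,
\begin{equation}\label{eq:links}
\text{the number of deleted links is at most the number of busy points in }D.
\end{equation}

\paragraph{Steps.}
A run is a sequence of steps, the last of which may be interrupted. At the start of a step, let $\lambda$ be the largest level having at least $k$ roots. Let $B$ consist of $k$ roots of that level.

If $\lambda<L$, the step is a \emph{growth step}. Take an idle $e\notin B$ and call $\langle e,B\rangle$. If the answer is $\bot$, create a link with head $e$ and children $B$, and give $e$ level $\lambda+1$.

If $\lambda=L$, the step is a \emph{harvest}. Set $A=\varnothing$ and proceed in two phases.
\begin{enumerate}[label=(\Roman*),leftmargin=2.5em]
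\item While $|A|<k^2$, take an idle $e\notin A$ and call $\langle e,B\rangle$. On $\bot$, add $e$ to $A$. If an upper part is retired, end the harvest. If a lower part is retired, continue.
\item Call $\langle b,A\rangle$ for each $b\in B$ in turn until one call succeeds. Then end the harvest.
\end{enumerate}
Every point of $A$ lies above $\min B$. So a lower part retired in phase I misses both $B$ and $A$, and phase II succeeds no later than at $b=\min B$. A harvest creates no links, so the points of $A$ stay idle. A harvest that ends by retiring an upper part retires all of $A$. A harvest that ends by retiring a lower part retires a point of level $L$.

\subsection*{2. Two properties of the forest}

\begin{lemma}\label{lem:idle}
At all times at most $2k^{L+1}+k+T/k$ points are busy.
\end{lemma}

\begin{proof}
A link is created with $k$ children, and a child leaves a surviving link only by being retired. So the original child sets of the existing links are disjoint, and at most $T/k$ links exist at any time.

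Consider the start of the latest step with $\lambda=0$; the first step of a run is such a step. At that moment each level $i\ge1$ had at most $k-1$ roots. The tree under each had at most $k^{i+1}/(k-1)$ points. So at most $\sum_{i=1}^Lk^{i+1}\le2k^{L+1}$ points were busy.

Suppose that since then $c$ links were created and $z$ busy points were retired. By \eqref{eq:links}, $c\le T/k+z$. The only points that became busy are the $c$ heads and at most $k$ children of level $0$. The number of busy points is therefore at most $2k^{L+1}+k+c-z$.
\end{proof}

Since $|F|>T/\sqrt k$ during a run, at least $k^2+k$ points are idle when $T$ is large. Thus $\lambda$ exists and every requested idle point is available. Every step creates a link or splits a block, and links are deleted only at splits, so the procedure terminates.

\begin{lemma}\label{lem:tall}
Over all runs, at most $T/L$ points of level $L$ are retired in lower parts.
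\end{lemma}

\begin{proof}
Let $N_i$ count the points retired in a lower part while at level $i$. Let $e$ be such a point, with $i\ge1$. It received its level together with a link, which was deleted no later than the retirement of $e$. An upper part deletes that link only by containing $e$. So the link was deleted because a child of $e$, of level $i-1$, was retired in a lower part. Assign such a child to $e$.

A point is retired once and is a child in at most one link at that time, so the assignment is injective. Hence $N_L\le N_{L-1}\le\dots\le N_0$, while $\sum_iN_i\le T$.
\end{proof}

\subsection*{3. Counting calls}

In each run, set aside the last call and the calls that created links still present at the end. If the last step is a harvest, also set aside its failed phase I calls and its phase II calls. In total this sets aside at most
\[
(2\sqrt k+1)(1+T/k+k^2+k)=O(T/\sqrt k)
\]
calls. Every other call is of one of six types.
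\begin{enumerate}[leftmargin=2em]
\item A failed growth call whose link is later deleted. By \eqref{eq:links}, these can be charged to distinct points that are busy when retired.
\item A successful growth or phase I call $\langle e,B\rangle$ that retires a lower part. Charge it to $e$, which is idle and retired in a lower part.
\item A failed phase I call in a harvest that ends by retiring an upper part. Charge it to the point it added to $A$, which is idle and retired in an upper part.
\item A successful growth or phase I call that retires an upper part. Each retires the $k$ points of $B$, so there are at most $T/k$.
\item A phase II call in a harvest that ends by retiring an upper part. Such a harvest makes at most $k$ of these calls and retires at least $k^2$ points, so there are at most $T/k$.
\item A failed phase I call, or a phase II call, in a harvest that ends by retiring a lower part. By Lemma~\ref{lem:tall} there are at most $(k^2+k)T/L\le2T/k$.
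\end{enumerate}
Types 1--3 are charged to pairwise distinct points of $V$. The total is $|V|+O(T/\sqrt k)$, which proves Lemma~\ref{lem:coarse}. \qed

\subsection*{4. The learner}

Choose $m$ instances and predict arbitrarily on them. If $m=T$, no calls are needed. Otherwise apply Lemma~\ref{lem:coarse} to the set $V$ of the other $T-m$ instances. The concepts induce at most $n+1$ prefixes of $V$, of consecutive lengths. Use (F3) on these prefixes, making at most $d$ mistakes on $V$.

When the prefix of length $j\ge1$ is needed, sort the block containing the $j$th point of $V$ by (F2), unless it is already sorted. Each such sort costs at most $2\Delta$ calls. After $\lceil\log_2\sqrt k\rceil+1$ mistakes on $V$, at most $\Delta$ consecutive lengths remain. The blocks containing those positions have total size at most $3\Delta$. All the sorting therefore costs $O(\Delta\log k)$ calls, and
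\[
Q\le T-m+O\bigl(T\log k/\sqrt k\bigr)=T-m+O\bigl(T/(\log T)^{1/9}\bigr).
\]
This proves Theorem~\ref{thm:upper}. \qed

\section{Proof of Theorem~\ref{thm:stable}}\label{app:stable}

\subsection*{1. The tree of a rule}

Let $\R$ be symmetric and stable, and fix an order. If $S$ and $S'$ have the same nonempty feasible interval $I$, then so does $S\cup S'$, and stability gives all three the same answer. Call its cutoff $f(I)$. Every nonempty interval of cutoffs arises from a sample, and by symmetry $f$ does not depend on the order. Taking unions of samples again gives
\begin{equation}\label{eq:iia}
f(I)\in I'\subseteq I\quad\Longrightarrow\quad f(I')=f(I).
\end{equation}
Build a tree with root $f([\varepsilon,T])$, recursing on the intervals on its two sides. Given $I$, descend from the root to the first node that belongs to $I$. Its subtree is an interval containing $I$, so \eqref{eq:iia} gives $f(I)=\tp I$.

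Conversely, $\tp$ satisfies \eqref{eq:iia} in every binary search tree, so it defines a symmetric stable rule. The construction above recovers the tree from that rule.

\subsection*{2. Guarded windows}

\begin{lemma}\label{lem:guard}
Suppose $a<b$ and $\tp[a,b]=b$. For every sample, at most one left pin makes the answer of $\R$ the same on all retained orders. If $\tp[a,b]=a$, the same holds with a right pin.
\end{lemma}

\begin{proof}
Let $\tp[a,b]=b$. If the sample has a free negative point, pin it left, at rank $a+1$. Now $u\le a$ is the same in all retained orders. If some positive point is still free, the answer is $\bot$. Otherwise $\ell$ is fixed too, and the answer is $\bot$ or a fixed cutoff at most $a$.

If no negative point is free, make no pin. Then $u$ is fixed, and $u<a$ or $u\ge b$. There are two cases.
\begin{itemize}
\item \emph{$\ell$ has a fixed value outside $(a,b]$.} The interval $[\ell,u]$ is fixed, and it either misses $(a,b)$ or contains $[a,b]$. In the latter case its top is outside $(a,b)$ by \eqref{eq:iia}. So the answer is fixed.
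\item \emph{$\ell\in(a,b]$ in every retained order.} If $u<a$, the answer is $\bot$. Let $u\ge b$. If $\tp[\ell,u]\le b$, then \eqref{eq:iia} gives $\tp[\ell,u]=\tp[\ell,b]=b$. So $\tp[\ell,u]$ always lies in $[b,u]$. It therefore equals $\tp[b,u]$, which does not depend on $\ell$.
\end{itemize}
For $\tp[a,b]=a$, exchange left with right, positive with negative, and $\ell$ with $u$.
\end{proof}

Below, \emph{shrinking} the window to a subinterval means pinning arbitrary free points until that subinterval is reached.

\subsection*{3. Total cost}

For an interval $I$, let $H(I)$ be the height of the tree that the recursion of Part~1 builds on $I$, with $H(\varnothing)=-1$. We claim that $H[a+1,b]\ge H[a,b]-1$. If $\tp[a,b]=a$, equality holds. Otherwise both intervals have the same top $j$ and the same right subtree, and the claim follows by induction applied to $[a,j-1]$. Likewise $H[a,b-1]\ge H[a,b]-1$. For $j=\tp[a,b]$ we also have
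\[
\max\{H[a,j],H[j,b]\}=1+\max\{H[a,j-1],H[j+1,b]\}=H[a,b].
\]
So every window can be shrunk to a guarded window of the same height.

Do this at the start and after every call or forced mistake, and answer calls by Lemma~\ref{lem:guard}. Each call or forced mistake lowers the height by at most one. The height starts at $h$, and a window of positive height has a free point. So $h$ such events occur, and replay gives $D_\R\ge h$.

For the upper bound, the \emph{refitting learner} queries the sample of its past mistakes, with their true labels. It predicts with the answer until the next mistake. Each mistake removes the current top from the feasible interval, so the next top is a proper descendant of it. After $i$ mistakes the top has depth at least $i$. Hence $M\le h$ and $Q\le h+1$, which proves (a).

\subsection*{4. The tradeoff: lower bound}

Assume $\sigma(m)>0$, and let the interval $J$ be a subtree attaining it. Suppose its root has at least $m+1$ larger ancestors; the other case is the mirror image. Let $g_0>\dots>g_m$ be the $m+1$ smallest of these, so that $g_m=\max J+1$. The subtree of $g_i$ contains $[\min J,g_i]$. Hence $\tp[a,g_i]=g_i$ whenever $\min J\le a\le g_i$.

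Start with the window $[\min J,g_0]$. Answer calls by Lemma~\ref{lem:guard}, which uses only left pins. After the $i$th forced mistake with label $0$, for $i\le m$, shrink the right end of the window to $g_i$.

Suppose that so far there have been at most $|J|-1$ calls and at most $m$ forced mistakes, $i$ of them with label $0$. Then the left end satisfies
\[
a\le\min J+(|J|-1)+(m-i)=g_m-1+(m-i)\le g_i-1.
\]
So each shrinking step is possible, the window is guarded, and a free point remains. The learner must therefore reach $|J|$ calls or $m+1$ mistakes. Replay gives $Q_\R(m)\ge\sigma(m)$.

\subsection*{5. The tradeoff: upper bound}

Put $t=2m+1$. Run the refitting learner until its $t$th mistake, using at most $t$ calls. If that mistake never comes, we are done. Otherwise let $[\ell,u]$ be the feasible interval of the $t$ mistakes. It lies in the subtree $J$ of a node $z$ of depth $t$. At least $m+1$ ancestors of $z$ lie on one side of it, so $|J|\le\sigma(m)$.

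Let $x^+$ and $x^-$ be the latest mistakes with labels $1$ and $0$, when they exist. Each hypothesis fitted the earlier mistakes, so $\rk x^+=\ell$ and $\rk x^-=u+1$. Mark these points with their labels and put $U=\varnothing$. While there is an unmarked instance $y\notin U$, process it as follows.
\begin{enumerate}[leftmargin=2em]
\item If $x^+$ exists, query $\{(y,1),(x^+,0)\}$. On success, mark the returned prefix positive.
\item If $y$ is still unmarked and $x^-$ exists, query $\{(x^-,1),(y,0)\}$. On success, mark the complement of the returned prefix negative.
\item If $y$ is still unmarked, add it to $U$.
\end{enumerate}
All marks are correct. Every point of $U$ has its rank in $[\ell,u]$, so $|U|\le|J|$.

At most $|J|+1$ processed points have rank in $[\min J,\max J+1]$. Suppose a processed point $y$ has $\rk y<\min J$. Then $\ell>1$, so $x^+$ exists. The feasible interval $[\rk y,\ell-1]$ of the first query contains $\min J-1$, which is a proper ancestor of $z$. So the returned cutoff is a proper ancestor of $z$, and it is smaller than $z$. It was not returned in an earlier iteration, because $y$ was unmarked. In the same way, a processed point with $\rk y>\max J+1$ yields a new ancestor larger than $z$. Thus at most $|J|+1+t$ points are processed.

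Finally sort $U$ by (F2) and predict on it by (F3). Since $|U|\le T-1$, this adds at most $d$ mistakes. The number of calls is at most
\[
t+2(|J|+1+t)+2(|J|-1)\le4\sigma(m)+6m+3.
\]
This proves (b).

\subsection*{6. A random stable rule}

Let $C_i=\Theta(4^i(i+1)^{-3/2})$ be the Catalan numbers. In a uniformly chosen binary search tree on $N$ nodes, the left subtree has size $i$ with probability $C_iC_{N-1-i}/C_N$. For $i\le N/2$ this is $O((i+1)^{-3/2})$. So the smaller subtree has expected size $O(\sqrt N)$. Given their sizes, the two subtrees are again uniform.

Starting at the root, pass to the larger subtree $2m+1$ times, stopping if the tree becomes empty. The expected number of nodes lost is $O((m+1)\sqrt T)$, and what remains has size at most $\sigma(m)$. If $m=o(\sqrt T)$, Markov's inequality gives $\sigma(m)\ge(1-o(1))T$ with probability $1-o(1)$. Now apply (b). \qed

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

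\subsection*{1. The deterministic lower bound}

Suppose $(m+1)(q+1)\le T$. The adversary grows a tree from $s$. It keeps the set $F$ of unplaced instances, a placed node $v$ and a counter $r$. Initially $v=s$ and $r=m+1$. Its \emph{candidates} are the sets in
\[
\{c_z:z\text{ placed}\}\ \cup\ \{c_v\cup D:D\subseteq F,\ |D|\le r\}\ \cup\ \{\{s,x\}:x\in F\}.
\]
A call is answered with the first candidate in the submitted ranking. If this set is not yet a concept, the adversary makes it one, by attaching $D$ to $v$ as a path or by attaching $x$ to $s$.

An arriving point that is already placed gets label $0$. An arriving point $x\in F$ is attached to $v$ and gets the label opposite to the prediction. Then $r$ decreases by one, and if the label is $1$, $v$ becomes $x$. Stop when $r=0$ or when the learner issues call number $q+1$.

None of these operations creates a new candidate. Before the stop, at most $q(m+1)+m<T$ instances have been placed. Unplaced points have not arrived, so the interaction cannot end before the stop.

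Attach the remaining points to $s$ and take $c_v$ as the target. Its instances are exactly those that received label $1$. The final class contains every answer and is contained in every earlier candidate family. So each answer is the first concept of the final class in the corresponding ranking. On this fixed instance the learner repeats the transcript, and makes more than $m$ mistakes or more than $q$ calls. This proves (a).

\subsection*{2. The randomized learner}

Give each arrived point weight $T+1$ if its label is $1$ and $-(T+1)$ if it is $0$. Give the other points \emph{secondary} weights in $\{-1,0,1\}$. Secondary scores differ by at most $T$. Hence the oracle returns a concept that fits all labels so far and has maximal secondary score among such concepts.

After $t$ labels, let $v_t$ be the deepest point labelled $1$, or $s$ if there is none. Let $U_t$ be the set of $y\ne v_t$ for which $c_y$ fits those labels. The smallest fitting concept is $c_{v_t}$, and $U_t$ is the union of the sets $c\setminus c_{v_t}$ over all fitting concepts $c$. Points of $U_t$ have not arrived. The sets $U_0\supseteq U_1\supseteq\cdots$ do not depend on the learner.

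Let $J=\lceil\log_2T\rceil$. Draw a uniform permutation of the instances, and let $R_j$ consist of its first $\min\{2^j,T\}$ points. Start with $j=0$. At the beginning and after each mistake, do the following.
\begin{enumerate}[leftmargin=2em]
\item Obtain $c_{v_t}$, using secondary weights $-1$.
\item Use secondary weight $1$ on $R_j\setminus c_{v_t}$ and $0$ elsewhere. The answer exhibits a point $y\in R_j\cap U_t$ or shows that there is none. If there is none and $j<J$, increase $j$ and repeat this step.
\item If a point $y$ was found, \emph{select} it. Obtain $c_y$ by treating $y$ as labelled $1$, with secondary weights $-1$. Predict with $c_y$ until the next mistake. If no point was found, then $U_t=\varnothing$ and $c_{v_t}$ is the target; predict with it.
\end{enumerate}
Let $Z$ be the number of selections. Then $M\le Z$ and $Q\le3Z+J+2$. A mistake by $c_y$ removes $y$ from $U_t$, so no point is selected twice. In particular at most one selection has $j=0$.

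Let $\tau(x)=|\{t:x\in U_t\}|$. If $y$ is selected at time $t$ with $j\ge1$, then $R_{j-1}\cap U_t=\varnothing$. So $y\in R_j\setminus R_{j-1}$, and $\tau(y)>\tau(x)$ for all $x\in R_{j-1}$. By exchangeability, the point in a given position of $R_j\setminus R_{j-1}$ has this property with probability at most $1/(2^{j-1}+1)$. There are at most $2^{j-1}$ such positions. Thus $\E[Z]\le J+1$, however the oracle breaks ties. This proves (b).

\subsection*{3. A balanced cut in a chain}

\begin{lemma}\label{lem:cut}
Given a set $U$ of $N\ge2$ pairwise comparable instances, $O(\log N)$ deterministic calls with weights in $\{-1,0,1\}$ find a concept that splits $U$ into two parts of size at least $N/32$.
\end{lemma}

\begin{proof}
The traces of the concepts on $U$ are exactly its initial segments. Given two points, put weights $1$ and $-1$ on them in both ways. One of the two answers separates them. This settles $N\le32$, so let $N>32$ and $J=\lfloor\log_2(N/16)\rfloor\ge1$.

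If a returned segment has size between $N/8$ and $7N/8$, we stop. So assume that every returned segment is \emph{small} (size below $N/8$) or \emph{large} (size above $7N/8$). We maintain a set $A\subseteq U$, an integer $j\le J$ and numbers $\alpha,\beta\ge0$. Initially $A=U$ and $j=\alpha=\beta=0$. The invariants are:
\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item $\alpha+2^j|P\cap A|\le|P|$ for every initial segment $P$ meeting $A$, and $\beta+2^j|P\cap A|\le|P|$ for every final segment $P$ meeting $A$;
\item $\alpha,\beta<N/8$;
\item $2^j|A|\ge N-2(\alpha+\beta)-jN/(16J)-2^{j+1}$.
\end{enumerate}
Since $2^j\le N/16$, (ii) and (iii) give $|A|\ge5N/(16\cdot2^j)\ge5$.

To \emph{trim} an initial segment $P$ with $|P|<N/8$, add $2^j|P\cap A|$ to $\alpha$ and remove $P$ from $A$. This preserves (i), because an initial segment meeting the new $A$ contains $P$. It preserves (ii) by (i) applied to $P$. It preserves (iii), because the right side falls twice as much as the left. Final segments are trimmed in the same way, using $\beta$.

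While $j<J$, let $g=\lceil N/(16J2^j)\rceil$, so that $g\le|A|$. Split $A$ into sets $B$ and $C$ with $|B|=\lfloor(|A|-g)/2\rfloor$. Put $w(P)=|P\cap B|-|P\cap C|$, so that $w(U)\le-g$. Two calls give an initial segment $P^+$ maximizing $w$ and an initial segment $P^-$ minimizing it. Use the first case that applies.
\begin{enumerate}[leftmargin=2em]
\item \emph{$P^-$ is small.} Since $w(P^-)\le-g$, it contains at least $g$ points of $A$. Trim it.
\item \emph{$P^+$ is large.} Since $w(P^+)\ge0$, we have $w(U\setminus P^+)\le-g$. So $U\setminus P^+$ contains at least $g$ points of $A$. Trim it.
\item \emph{$P^+$ is small and $P^-$ is large.} Trim $P^+$ and $U\setminus P^-$. Then keep only $A'=B\cap(P^-\setminus P^+)$ and increase $j$ by one.
\end{enumerate}
We check (i) and (iii) in case 3, using primes for the new values. An initial segment $P$ meeting $A'$ contains $P^+$, and $w(P\setminus P^+)\le0$ by maximality. Hence $2|P\cap A'|\le|(P\setminus P^+)\cap A|$, and
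\[
\alpha'+2^{j+1}|P\cap A'|\le\alpha+2^j|P\cap A|\le|P|.
\]
A final segment meeting $A'$ has the form $U\setminus P$ with $P\subseteq P^-$, and $w(P^-\setminus P)\le0$ by minimality. The same calculation then applies to $\beta'$.

If the two trims remove $t$ points of $A$, then $\alpha+\beta$ rises by $2^jt$, and $|A'|\ge(|A|-g-1)/2-t$. Also $2^j(g+1)\le N/(16J)+2^{j+1}$. Therefore
\[
2^{j+1}|A'|\ge2^j|A|-2\cdot2^jt-N/(16J)-2^{j+1},
\]
which gives (iii) for $j+1$.

Cases 1 and 2 raise $\alpha+\beta$ by at least $N/(16J)$, so by (ii) they occur at most $4J$ times in all. Case 3 occurs $J$ times. When $j=J$, separate any two points of $A$ with two more calls. By (i), both resulting parts have size at least $2^J>N/32$. We used at most $10J+2$ calls.
\end{proof}

\subsection*{4. The deterministic learner}

\paragraph{Covering the long paths.}
Start with $K=\{s\}$. Ask for a concept $c$ maximizing $|c\setminus K|$. If this number is at least $r$, list $c$, add its points to $K$, and repeat. This takes at most $T/r+1$ calls. On a total order with $r=1$ it takes two.

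Afterwards the target has fewer than $r$ points outside $K$. Predicting $0$ outside $K$ costs at most $r-1$ mistakes. Let $z$ be the deepest point of the target in $K$. A point $x\in K$ has label $1$ exactly when $x\preceq z$.

\paragraph{Pieces.}
The \emph{pattern} of an instance in $K$ is the nonempty set of listed concepts containing it. Group these instances into \emph{pieces} by pattern, and let $\{s\}$ be one more piece. Each piece is a chain. If $x\prec y$, the pattern of $x$ contains that of $y$. Conversely, if it strictly contains that of $y$, then the two points lie on a common listed path, and $x\prec y$.

So for any two pieces, either one wholly precedes the other or no point of one is comparable with a point of the other. The learner knows which. Splitting a piece by a concept preserves these properties.

\paragraph{Search.}
Maintain a union $W$ of pieces that contains $z$, initially $W=K$. Before each prediction, split pieces by Lemma~\ref{lem:cut} until every piece in $W$ has size at most $\max\{1,|W|/4\}$. Each split increases the number of pieces in $W$ of size at least $|W|/128$. So at most $128$ splits occur while $W$ is unchanged.

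Suppose $x$ arrives and lies in the piece $P$. Let $G$ be the union of the pieces that $P$ wholly precedes, together with $P$ itself if $|P|=1$. Then
\[
G\subseteq\{y\in K:x\preceq y\}\subseteq G\cup P,\qquad |W\cap(P\setminus G)|\le|W|/4 .
\]
Predict $1$ exactly when $|W\cap G|\ge|W|/2$. After a mistake with label $0$, replace $W$ by $W\setminus G$. After a mistake with label $1$, replace it by $W\cap(G\cup P)$. In both cases $z$ stays in $W$, and at most three quarters of $W$ remains.

Hence there are at most $\log_{4/3}(T+1)$ mistakes on $K$. There are $O(\log T)$ splits, of $O(\log T)$ calls each. This proves (c). \qed

\end{document}
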